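# Semi-functional partial linear regression with measurement error: Root-$n$ estimation and minimax rates for infinite-dimensional covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regression model that is linear in a vector covariate observed with error and nonparametric in a functional covariate. Novo, Aneiros and Vieu proved asymptotic normality and a law of the iterated logarithm for a $k$NN estimator of the slope. Their small-ball conditions exclude every Gaussian process of infinite rank. We obtain both limit theorems, with the same covariance matrix and no small-ball condition. Suppose that the curves can be approximated in dimension $D$ with root mean squared error $O(D^{-s})$. It suffices that $s>1/4$ and both nuisance functionals are analytic, or that $s>1/2$, one is analytic and the other is bounded. Neither threshold can be lowered. The minimax exponents are $\min(2s,1/2)$ and $\min(s,1/2)$, and a single estimator attains them without knowing $s$. Polynomial rates for the nonparametric component are also given.

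## 1 Introduction

In functional data analysis the observations are curves, and their distribution is typically infinite-dimensional. Under finite smoothness, nonparametric regression on such covariates converges more slowly than any power of the sample size (Mas 2012). Semiparametric models are attractive because their parametric part might still be estimated accurately.

The semi-functional partial linear model of Aneiros-Pérez and Vieu (2006) is
$$Y=X^\top\beta_0+m(\mathcal X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X,\mathcal X)=0,\tag{1}$$
where $X\in\mathbb R^p$ and $\mathcal X$ takes values in a functional space $\mathcal F$. We observe $n$ independent copies of $(Y,W,\mathcal X)$, with
$$W=X+U.\tag{2}$$
The error $U$ is centred, is independent of $(X,\mathcal X,Y)$ and has a known covariance matrix $\Sigma_{uu}$, possibly zero. The nuisance functionals are $m$ and $g(\chi)=\mathbb E(X\mid\mathcal X=\chi)$.

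For scalar $\mathcal X$, model (1)–(2) was studied by Liang, Härdle and Carroll (1999). Zhu, Zhang and Zhu (2020) treated functional $\mathcal X$ with kernel estimators. Building on Ling, Aneiros and Vieu (2020), Novo, Aneiros and Vieu (2024), hereafter NAV, used $k$ nearest neighbours ($k$NN). Their Theorem 4.1 gives asymptotic normality and a law of the iterated logarithm for the slope, and a uniform rate for $m$.

NAV require $P(d(\mathcal X,\chi)\le h)$ to behave like a power of $h$, where $d$ is the semi-metric on $\mathcal F$. For Brownian motion, and for any other Gaussian process of infinite rank in a normed space, this probability decays faster than every power. The sharp root-$n$ theory for related parameters (Robins et al. 2009; McClean et al. 2024) also concerns finite-dimensional covariates.

This paper extends the limit theorems of NAV to infinite-dimensional covariates and determines how far the extension can go. We replace small-ball conditions by a second-moment approximation condition, at the price of analyticity of at least one nuisance functional. A locally constant version of our estimator covers the setting of NAV. In both cases, moments of one order $q>4$ suffice and the errors may be heteroscedastic.

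Several ingredients come from earlier work.

- The product form of the bias of least squares projections is due to Donald and Newey (1994). We split the resulting quadratic form as in Cattaneo, Jansson and Newey (2018).
- Polynomial rates for very smooth regression functionals were obtained by Jirak et al. (2025), under exponential eigenvalue decay, and by Hoang, Wang and Zech (2026) for holomorphic maps.
- Lemma A.4 uses the dyadic block Taylor expansion by which Li and Zhang (2026) sharpened a theorem of Cohen and DeVore (2016) on Kolmogorov widths.
- Moment matching under an unknown design appears in Kong and Valiant (2018) and in Aronow and Lopatto (2026).

To our knowledge, the limit theorems for $\beta_0$ in this setting, their thresholds and the minimax exponents are new, even when $U=0$.

Section 2 constructs the estimators and Section 3 lists the assumptions. The results are stated in Section 4 and discussed in Section 5. Proofs are in Appendix A.

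## 2 The $k$NN-block estimators

We update the estimators only at the sample sizes in $\mathcal N=\{\lfloor e^{\sqrt j}\rfloor:j\ge1\}$. For any other $n$, the preceding element of $\mathcal N$ is used. This leaves out $o(n)$ observations and is needed only for the almost sure statements. For large $n\in\mathcal N$, put
$$\omega=\log\log n,\qquad k=\lceil n^{1-1/\omega}\rceil,\qquad T=n^{1-2/\omega},\qquad D_\ell=2^\ell D_0\quad(\ell\ge0),$$
where $D_0$ is the least power of two not smaller than $\log n/\sqrt\omega$.

Let $\mathcal F$ be a separable Banach space, and let $\Pi_D$ be bounded linear operators on $\mathcal F$ of rank at most $D$. In general we take $\widehat\Pi_D=\Pi_D$. If $\mathcal F$ is a Hilbert space, the $\Pi_D$ need not be known: we let $\widehat\Pi_D$ project onto the first $D$ uncentred empirical principal components. In both cases,
$$\sum_i\|\mathcal X_i-\widehat\Pi_D\mathcal X_i\|^2\le\sum_i\|\mathcal X_i-\Pi_D\mathcal X_i\|^2.\tag{3}$$
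Set $\Delta_0=\widehat\Pi_{D_0}$ and $\Delta_\ell=\widehat\Pi_{D_\ell}-\widehat\Pi_{D_{\ell-1}}$ for $\ell\ge1$.

**Step 1: trimming.** Discard observation $i$ if $\|\mathcal X_i\|^2$ exceeds $\omega$ times its sample mean. Also discard it if, for some $\ell\ge0$, $\|\mathcal X_i-\widehat\Pi_{D_\ell}\mathcal X_i\|^2$ exceeds $\omega(\ell+1)^2$ times its sample mean.

**Step 2: blocks.** While more than $n/\omega$ of the remaining curves are unassigned, choose the one with the smallest $k$NN radius among the unassigned curves. Its $k$ nearest unassigned neighbours, itself included, form a block with that curve as centre. Ties are broken by index. Let $\mathcal I$ be the union of the blocks.

**Step 3: polynomials.** Fix coordinates on the range of each $\Delta_\ell$. Let $\nu=(\nu_0,\nu_1,\dots)$ be a finitely supported sequence of nonnegative integers. A *monomial of type $\nu$* in $h\in\mathcal F$ is a product having, for each $\ell$, exactly $\nu_\ell$ factors among the coordinates of $\Delta_\ell h$. Put
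$$N_\nu=\prod_\ell(2D_\ell)^{\nu_\ell},\qquad \Lambda_T=\{\nu:N_\nu\le T\}.$$
There are at most $N_\nu$ monomials of type $\nu$. In each block, with centre $c$, fit by least squares the monomials in $\mathcal X_i-c$ whose type lies in $\Lambda_T$.

Let $\mathbf V$ be the $n\times n$ hat matrix of these fits, with zero rows outside $\mathcal I$. Put $\mathbf M=\operatorname{diag}(1_{i\in\mathcal I})-\mathbf V$. Both matrices are orthogonal projections that depend only on the curves. With $\mathbf W=(W_1,\dots,W_n)^\top$ and $\mathbf Y=(Y_1,\dots,Y_n)^\top$, define
$$\widehat\beta=\mathbf A_n^{-1}\mathbf W^\top\mathbf M\mathbf Y,\qquad \mathbf A_n=\mathbf W^\top\mathbf M\mathbf W-\operatorname{tr}(\mathbf M)\Sigma_{uu},\tag{4}$$
and set $\widehat\beta=0$ if $\mathbf A_n$ is singular.

To estimate $m$, let $\mathbf V'$ be the hat matrix obtained with $T'=n^{1/(2s+1)}$ in place of $T$, where $s$ is defined in (B2) below. Set
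$$(\widehat m_1,\dots,\widehat m_n)^\top=\mathbf V'(\mathbf Y-\mathbf W\widehat\beta).$$

**Remark 2.1.** The correction for attenuation in (4) uses the residual degrees of freedom rather than $n$, as for within-group estimators in panel data (Griliches and Hausman 1986). The estimator also has a *locally constant version*, defined on any semi-metric space: omit Step 1, take $k=\lceil\log^3n\rceil$ and fit only a constant in each block.

## 3 Technical assumptions

Write $\eta=X-g(\mathcal X)$ and $\mathbf B=\mathbb E(\eta\eta^\top)$. We call $f:\mathcal F\to\mathbb R$ *analytic* if, for some $L$, its Fréchet derivatives satisfy
$$\|f^{(j)}(\chi)\|\le j!\,e^{L(1+\|\chi\|)(j+1)}\qquad(j\ge0,\ \chi\in\mathcal F)$$
in the norm of $j$-linear forms. Let $\mathcal A_0$ be the subclass with $L=0$. Conditions on $g$ are understood componentwise.

**(B1)** For some $q>4$, $\mathbb E(|\eta|^q+|\varepsilon|^q+|U|^q\mid\mathcal X)\le C$ a.s. Moreover, $\mathbf B\succeq C^{-1}\mathbf I$ and $|\beta_0|\le C$.

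**(B2)** $\mathbb E\|\mathcal X\|^2\le C$ and, for some $s>0$, $\mathbb E\|\mathcal X-\Pi_D\mathcal X\|^2\le CD^{-2s}$ for all $D\ge1$.

**(B3)** One of the following holds.

- (a) Both $m$ and $g$ are analytic. We then put $\rho=2s$.
- (b) One of $m$ and $g$ is analytic, and the other is measurable and bounded by $C$. We then put $\rho=s$.

For the locally constant version, (B2) and (B3) are replaced by the next condition.

**(B4)** $\mathcal X$ takes values in a semi-metric space which, for some $\tau>0$ and all $h\le1$, is covered by $Ch^{-\tau}$ balls of radius $h$. The functionals $m$ and $g$ are $\alpha$-Hölder. We then put $\rho=2\alpha/\tau$.

The last assumption is not used in Theorem 4.1.

**(B5)** $\mathcal F$ is a Hilbert space with orthonormal basis $(v_j)$. The law of $\mathcal X$ is known, and is centred Gaussian with eigenvectors $v_j$ and nonincreasing eigenvalues $\lambda_j\asymp j^{-2s-1}$.

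**Remark 3.1.** In a Hilbert space, (B2) holds whenever the covariance eigenvalues are $O(j^{-2s-1})$. Fractional Brownian motion with Hurst index $H$ satisfies (B2) and (B5) in $L^2[0,1]$ with $s=H$ (Bronski 2003). In $C[0,1]$, piecewise linear interpolation gives (B2) whenever the $s$-Hölder norm of $\mathcal X$, $s\le1$, is square integrable. Continuous polynomials are analytic, as are $\int\sin\chi(t)\,dt$ and $\int e^{\chi(t)}dt$ on $C[0,1]$.

**Remark 3.2.** The hypotheses of NAV's theorem imply (B1) and (B4) with $\rho=2$. Here we read the positive factor in their small-ball condition (A2)(iii) as bounded away from zero. Indeed, their conditions on $k$ then give probability at least $cn^{-1/2}$ to every ball of radius $n^{-1/(2\alpha)}$ centred in the range of $\mathcal X$. A packing argument yields $\tau=\alpha$. We shall need only $\rho>1/2$, which under (B4) is the familiar finite-dimensional condition $\tau<4\alpha$.

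## 4 Asymptotic results

Define
$$\zeta=(\eta+U)(\varepsilon-U^\top\beta_0)+\Sigma_{uu}\beta_0,\qquad \Gamma=\mathbb E(\zeta\zeta^\top),\qquad(\sigma_{ij})=\mathbf B^{-1}\Gamma\mathbf B^{-1}.$$
If $\mathbb E(\varepsilon^2\mid X,\mathcal X)=\sigma^2$, this reduces to the matrix of NAV:
$$\Gamma=\mathbb E(\varepsilon-U^\top\beta_0)^2\,\mathbf B+\mathbb E\{(UU^\top-\Sigma_{uu})\beta_0\}^{\otimes2}+\sigma^2\Sigma_{uu}.$$

**Theorem 4.1.** *Assume (B1)–(B3) or, for the locally constant version, (B1) and (B4). Let $\delta>0$.*

*(i) If $\rho>1/2$, then $\sqrt n(\widehat\beta-\beta_0)\to N(0,\mathbf B^{-1}\Gamma\mathbf B^{-1})$ in distribution.*

*(ii) If $\rho>1/2$, then for $j=1,\dots,p$,*
$$\limsup_{n\to\infty}\Big(\frac n{2\log\log n}\Big)^{1/2}|\widehat\beta_j-\beta_{0j}|=\sigma_{jj}^{1/2}\quad a.s.$$

*(iii) For every $\rho>0$, the inequality*
$$|\widehat\beta-\beta_0|\le n^{-\min(\rho,1/2)+\delta}$$
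*holds a.s. for large $n$. Its probability tends to one uniformly over all laws satisfying the assumptions with the same constants.*

*(iv) Under (B1)–(B3), if $m$ is analytic, then $\#\mathcal I/n\to1$ and*
$$\Big\{\frac1n\sum_{i\in\mathcal I}(\widehat m_i-m(\mathcal X_i))^2\Big\}^{1/2}=O\big(n^{-s/(2s+1)+\delta}\big)\quad a.s.$$

The exponent in (iii) cannot be improved under (B1)–(B3).

**Theorem 4.2.** *Let $p=1$ and $s>0$, and fix any law of $U$. Let $\mathcal F$ be a Hilbert space with orthonormal basis $(v_j)_{j\ge1}$, and let $\Pi_D$ project onto the first $D$ basis vectors. Consider laws with $|\beta_0|\le1$ and with $\varepsilon\sim N(0,1)$ independent of $(X,\mathcal X)$, in either of two cases:*

- *(a) $m,g\in\mathcal A_0$, with $\rho=2s$;*
- *(b) a prescribed one of $m,g$ is in $\mathcal A_0$ and the other is bounded by $1$, with $\rho=s$.*

*Then, for every $\delta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup_{P\in\mathcal P}P\big(|\widetilde\beta-\beta_0|\ge n^{-\rho^*-\delta}\big)\ge\frac12,$$
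*where the infimum is over all estimators, in each of the following settings.*

*(i) $\rho^*=\rho$, and $\mathcal P$ consists of those laws with $\|\mathcal X-\Pi_D\mathcal X\|\le(D+1)^{-s}$ a.s. for all $D\ge0$ and with $\eta\sim N(0,1)$ independent of $\mathcal X$.*

*(ii) $\rho^*=2\rho/(2\rho+1)$, and $\mathcal P$ consists of those laws in which $\mathcal X$ has a given distribution satisfying (B5) and $\eta$ is conditionally Gaussian with variance in $[1/2,2]$.*

For Gaussian curves we also obtain the optimal exponent of uniform convergence. With $\Pi_D$ as in Theorem 4.2, let
$$S_R=\{\chi:\|\chi-\Pi_D\chi\|\le R(D+1)^{-s}\text{ for all }D\ge0\}.$$
Under (B5), $P(\mathcal X\in S_R)\to1$ as $R\to\infty$, by the strong law applied to the squared standardized coordinates.

**Theorem 4.3.** *Assume (B1), (B3) and (B5), with $\rho>1/2$. Suppose that $g$ is bounded and that $\sup_\chi\|m^{(j)}(\chi)\|\le L^{j+1}j!$ for all $j\ge0$. For each $R>0$, the estimator $\widehat m$ of Section A.4 satisfies, for every $\delta>0$,*
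$$\sup_{\chi\in S_R}|\widehat m(\chi)-m(\chi)|=O\big(n^{-s/(2s+2)+\delta}\big)\quad a.s.$$
*With standard normal errors, no estimator has error $o_P(n^{-s/(2s+2)})$ in this norm uniformly over $m\in\mathcal A_0$.*

**Remark 4.4.** Theorems 4.1(iii) and 4.2(i), together with the parametric bound $n^{-1/2}$, show that the minimax exponent for $\beta_0$ is exactly $\min(\rho,1/2)$. Since $2\rho/(2\rho+1)<1/2$ if and only if $\rho<1/2$, knowing the Gaussian law of the curves does not move the root-$n$ threshold. For fractional Brownian motion with analytic $m$ and $g$, root-$n$ estimation is possible when $H>1/4$ and impossible, in the minimax sense, when $H<1/4$.

**Remark 4.5.** Double machine learning (Chernozhukov et al. 2018) asks that the product of the two nuisance errors be $o(n^{-1/2})$. At the rate in Theorem 4.1(iv), this requires $s>1/2$ and so misses Brownian motion. The bias of (4) involves approximation errors only, which is why $s>1/4$ suffices.

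## 5 Concluding comments

The normal limit and the law of the iterated logarithm in model (1)–(2) persist for infinite-dimensional covariates. For analytic nuisance functionals, the approximation exponent $s$ determines both the root-$n$ threshold and the minimax exponent below it.

Three limitations remain. At $\rho=1/2$ we determine the exponent, but not whether the exact rate $n^{-1/2}$ is attainable. Theorem 4.3, unlike Theorem 4.1, uses the law of $\mathcal X$. Finally, the tuning sequences were chosen for the proofs, and we have not studied finite-sample performance.

## A Appendix: Proofs

Ratios of consecutive elements of $\mathcal N$ tend to one, so it suffices to prove the upper bounds and limit theorems along $\mathcal N$. The Borel–Cantelli lemma will be used through
$$\sum_{n\in\mathcal N}(\log n)^{-3}<\infty.\tag{5}$$
Let $\mathcal D=\sigma(\mathcal X_1,\mathcal X_2,\dots)$. For a functional $f$, write $\mathbf f=(f(\mathcal X_i))_{i\le n}$, and let $\mathbf G$ have rows $g(\mathcal X_i)^\top$. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm. Constants $C$ may change from line to line.

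### A.1 Technical lemmas

**Lemma A.1** (Fuk–Nagaev inequality; Nagaev 1979, Corollary 1.8). *For independent centred variables $Z_i$, $r>2$ and $x>0$,*
$$P\Big(\Big|\sum Z_i\Big|>x\Big)\le C_rx^{-r}\sum\mathbb E|Z_i|^r+2\exp\Big(-c_rx^2\Big/\sum\mathbb EZ_i^2\Big).$$

**Lemma A.2** (Tropp 2016, Theorem 5.1). *For independent positive semidefinite random matrices $Q_i$ of order at most $n$, where $n\ge2$,*
$$\mathbb E\Big\|\sum Q_i\Big\|\le2\Big\|\sum\mathbb EQ_i\Big\|+C\log n\;\mathbb E\max_i\|Q_i\|.$$

**Lemma A.3.** *Assume (B2) and let $0<u<s$. There are events $E_n\in\mathcal D$, occurring a.s. for large $n$, with $P(E_n^c)\le C/\sqrt\omega$ and the following property. On $E_n$, for $n$ beyond a deterministic threshold, every curve $\mathcal X_i$ in a block with centre $c$ satisfies $\|\mathcal X_i\|\le\omega^{3/4}$, and $h=\mathcal X_i-c$ satisfies*
$$h=\sum_{\ell\ge0}\Delta_\ell h,\qquad\|\Delta_\ell h\|\le D_\ell^{-u}.$$

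*Proof.* Fix $u'\in(u,s)$ and put
$$\Psi(\chi)^2=\|\chi\|^2+\sum_{j\ge0}2^{2u'j}\|\chi-\Pi_{2^j}\chi\|^2.$$
By (B2), $\mathbb E\Psi(\mathcal X)^2\le C$. Take $E_n=\{n^{-1}\sum_i\Psi(\mathcal X_i)^2\le\sqrt\omega\}$. The strong law and Markov's inequality give the claims about its occurrence. On $E_n$, by (3), every curve retained in Step 1 satisfies
$$\|\mathcal X_i\|\le\omega^{3/4},\qquad\|\mathcal X_i-\widehat\Pi_{D_\ell}\mathcal X_i\|\le\omega(\ell+1)D_\ell^{-u'}.\tag{6}$$

Let $D$ be the least power of two not smaller than $\log n/\omega^3$. If $\Psi(\chi)\le\omega$, then $\|\chi-\Pi_D\chi\|\le\omega D^{-u'}$ and $\|\Pi_D\chi\|\le2\omega$. By volume comparison in the range of $\Pi_D$, the set $\{\Psi\le\omega\}$ is covered by
$$N'\le(1+4D^{u'})^D=n^{O(1/\omega^2)}$$
balls of radius $2\omega D^{-u'}$. For large $n$ we have $kN'\le n/(2\omega)$, and at most $n\omega^{-3/2}\le n/(2\omega)$ curves have $\Psi>\omega$.

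At each stage of Step 2, one of these balls therefore contains $k$ unassigned curves. Hence $\|h\|\le4\omega D^{-u'}\le\omega^CD_0^{-u'}$. Together with (6), this gives $\widehat\Pi_{D_\ell}h\to h$ and
$$\|\Delta_\ell h\|\le\omega^C(\ell+1)D_\ell^{-u'}.$$
For large $n$, the right side is at most $D_\ell^{-u}$ for all $\ell$. ∎

**Lemma A.4.** *For $1\le T\le n$,*
$$\sum_{\nu\in\Lambda_T}N_\nu\le Te^{4\sqrt{\log n}}.\tag{7}$$
*Let $f$ be analytic and $0<t<u$. On $E_n$, for large $n$, each block admits a combination of monomials with types in $\Lambda_T$ that approximates $f$ within $T^{-t}\log n$ at all its curves.*

*Proof.* Since $N_\nu\ge\prod_\ell2^{(\ell+1)\nu_\ell}$, for any $x>0$,
$$\#\Lambda_T\le T^x\prod_{\ell\ge1}(1-2^{-x\ell})^{-1}=T^x\exp\sum_{j\ge1}\frac1{j(2^{xj}-1)}\le T^xe^{3/x}.$$
Taking $x=(\log n)^{-1/2}$ proves (7).

Put $L_n=\exp\{L(1+\omega^{3/4})\}$, so that $L_n=D_0^{o(1)}$. Then $L_n\|h\|\le1/2$ for large $n$, and the Taylor series at $c$ converges to $f(c+h)$. Substituting $h=\sum_\ell\Delta_\ell h$ gives $f(c+h)=\sum_\nu f_\nu(h)$, where
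$$f_\nu(h)=\frac1{\nu!}f^{(|\nu|)}(c)\big[(\Delta_0h)^{\nu_0},(\Delta_1h)^{\nu_1},\dots\big].$$
Here $|\nu|=\sum\nu_\ell$, $\nu!=\prod\nu_\ell!$, and powers denote repeated arguments. Each $f_\nu$ is a combination of monomials of type $\nu$, and
$$|f_\nu(h)|\le b_\nu:=L_n^{|\nu|+1}\frac{|\nu|!}{\nu!}\prod_\ell D_\ell^{-u\nu_\ell}.$$
By the multinomial theorem, for large $n$,
$$\sum_\nu N_\nu^tb_\nu=L_n\sum_{j\ge0}\Big(2^tL_n\sum_\ell D_\ell^{t-u}\Big)^j\le2L_n.\tag{8}$$
This justifies the rearrangement. It also bounds the sum of the terms outside $\Lambda_T$ by $2L_nT^{-t}\le T^{-t}\log n$. ∎

**Lemma A.5.** *Assume the hypotheses of Theorem 4.1, and let $\delta>0$ and $f\in\{m,g_1,\dots,g_p\}$. Under (B2), take $u$ close enough to $s$. Under (B4), let $E_n$ be the whole sample space. On $E_n$, for large $n$,*
$$\operatorname{tr}\mathbf V\le\frac n{\log^3n},\qquad n-\operatorname{tr}\mathbf M\le\frac{5n}\omega,\qquad|\mathbf G^\top\mathbf M\mathbf m|\le n^{1-\rho+\delta},$$
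$$|\mathbf M\mathbf f|^2\le Cn,\qquad\max_i(\mathbf M\mathbf f)_i^2\le Cn^{1-1/\omega}.$$
*Moreover, $|\mathbf M\mathbf f|^2=o(n)$ a.s.*

*Proof.* There are at most $n/k$ blocks. The first bound thus follows from (7), or from the choice of $k$ in the locally constant version. By Markov's inequality, Step 1 discards at most $(1+\pi^2/6)n/\omega$ curves. Step 2 leaves at most $n/\omega$ unassigned. This gives the second bound.

Suppose that $f$ is approximated within $a_f$ on every block. Its residual sum of squares in each block is then at most $ka_f^2$, so
$$|\mathbf M\mathbf f|^2\le na_f^2,\qquad\max_i(\mathbf M\mathbf f)_i^2\le ka_f^2.$$
For analytic $f$, Lemma A.4 gives $a_f=n^{-t+o(1)}$, with $t$ as close to $s$ as we wish. For bounded $f$, take $a_f=C$. Under (B4), the pigeonhole argument of Lemma A.3 bounds the block radii by $C(k\omega/n)^{1/\tau}$, so $a_f=n^{-\alpha/\tau+o(1)}$. The remaining displayed bounds follow, using $|\mathbf G^\top\mathbf M\mathbf m|\le|\mathbf M\mathbf G|\,|\mathbf M\mathbf m|$.

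The last claim needs further proof only for bounded measurable $f$. Given $a>0$, choose a bounded Lipschitz $f_1$ with $\mathbb E(f-f_1)^2(\mathcal X)\le a^2$. The fits contain constants and the block radii tend to zero, so $|\mathbf M\mathbf f_1|=o(\sqrt n)$. The strong law gives $\limsup n^{-1/2}|\mathbf M\mathbf f|\le a$ a.s. Now let $a\to0$. ∎

### A.2 Proof of Theorem 4.1

Put $\xi_i=\eta_i+U_i$ and $e_i=\varepsilon_i-U_i^\top\beta_0$, and stack them into $\boldsymbol\xi$ and $\mathbf e$. Given $\mathcal D$, the pairs $(\xi_i,e_i)$ are independent and centred, and $\mathbb E(\xi_ie_i\mid\mathcal D)=-\Sigma_{uu}\beta_0$. Thus the $\zeta_i$ are conditionally centred, with bounded conditional moments of order $q/2>2$.

Since $\mathbf W=\mathbf G+\boldsymbol\xi$ and $\mathbf Y-\mathbf W\beta_0=\mathbf m+\mathbf e$, whenever $\mathbf A_n$ is invertible we have
$$\mathbf A_n(\widehat\beta-\beta_0)=\sum_i\zeta_i+\mathbf G^\top\mathbf M\mathbf m+R_n,\tag{9}$$
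$$R_n=\mathbf G^\top\mathbf M\mathbf e+\boldsymbol\xi^\top\mathbf M\mathbf m-\sum_i(1-M_{ii})\zeta_i-\sum_{i\ne j}V_{ij}\xi_ie_j.$$

*The remainder.* We show that
$$R_n=o_P(\sqrt n),\qquad R_n=o(\sqrt{n\omega})\quad\text{a.s.}\tag{10}$$
In the last sum of $R_n$, terms indexed by different unordered pairs are conditionally orthogonal. Its conditional second moment is therefore at most
$$C|\mathbf V|^2=C\operatorname{tr}\mathbf V\le Cn/\log^3n.$$
By Chebyshev's inequality and (5), this sum is $o(\sqrt n)$ a.s.

Each component of the other three terms has the form $\sum_ia_{ni}Z_i$. Here the $Z_i$ are conditionally independent and centred, with bounded conditional moments of order $r=q/2$. The weights are $\mathcal D$-measurable. By Lemma A.5 and $0\le M_{ii}\le1$, they satisfy a.s.
$$\sum_ia_{ni}^2=o(n),\qquad\max_ia_{ni}^2=O(n^{1-1/\omega}).$$
The conditional variance is $o(n)$, which proves the first part of (10). For fixed $x>0$, Lemma A.1 gives
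$$P\Big(\Big|\sum_ia_{ni}Z_i\Big|>x\sqrt{n\omega}\ \Big|\ \mathcal D\Big)\le Cn^{-(r/2-1)/\omega}+2e^{-3\omega}=O(\log^{-3}n)$$
for large $n$. The Borel–Cantelli lemma, applied conditionally on $\mathcal D$, proves the second part.

*The matrix $\mathbf A_n$.* We have
$$\mathbf A_n=\mathbf G^\top\mathbf M\mathbf G+\mathbf G^\top\mathbf M\boldsymbol\xi+\boldsymbol\xi^\top\mathbf M\mathbf G-\sum_{i\ne j}V_{ij}\xi_i\xi_j^\top+\sum_iM_{ii}(\xi_i\xi_i^\top-\Sigma_{uu}).\tag{11}$$
The first four terms are $o(n)$ a.s., by Lemma A.5 and the preceding arguments. Replacing $M_{ii}$ by $1$ in the last term changes it by at most
$$(5n/\omega)^{1/2}\Big(\sum_i|\xi_i\xi_i^\top-\Sigma_{uu}|^2\Big)^{1/2}=o(n)\quad\text{a.s.}$$
Hence $\mathbf A_n/n\to\mathbf B$ a.s.

*Proof of (i).* If $\rho>1/2$, Lemma A.5 gives $\mathbf G^\top\mathbf M\mathbf m=o(\sqrt n)$ a.s. The claim follows from (9), (10) and the central limit theorem for the i.i.d. vectors $\zeta_i$. ∎

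*Proof of (ii).* The same facts and the Hartman–Wintner law give
$$\widehat\beta-\beta_0=n^{-1}\sum_i\mathbf B^{-1}\zeta_i+o(\sqrt{\omega/n})\quad\text{a.s.}$$
By the equicontinuity in Strassen's functional law, these partial sums oscillate by $o(\sqrt{n\omega})$ between consecutive elements of $\mathcal N$. Their normalized upper limit along $\mathcal N$ thus equals the Hartman–Wintner limit along all integers. ∎

*Proof of (iii).* The almost sure claim follows from (9), (10), the Hartman–Wintner law and Lemma A.5 with $\delta/2$.

For uniformity, work on $E_n$, whose probability tends to one uniformly. There $\sum_i\zeta_i+R_n$ has conditional second moment at most $Cn$. So do the second, third and fourth terms of (11). The first term of (11) is positive semidefinite. The last is $n\mathbf B+o_P(n)$ uniformly, by the bound above and the fourth moments in (B1). Hence $\mathbf A_n\succeq n\mathbf B/2$ with probability tending to one uniformly, and (9) gives the claim. ∎

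*Proof of (iv).* Lemma A.5 gives $\#\mathcal I/n\to1$. With $\mathbf M'=\operatorname{diag}(1_{i\in\mathcal I})-\mathbf V'$, the vector of errors on $\mathcal I$ is
$$-\mathbf M'\mathbf m+\mathbf V'\mathbf e-\mathbf V'\mathbf W(\widehat\beta-\beta_0).$$
By Lemma A.4, $|\mathbf M'\mathbf m|^2\le nT'^{-2t}\log^2n$ for any $t<s$. By (7),
$$\mathbb E(|\mathbf V'\mathbf e|^2\mid\mathcal D)\le C\operatorname{tr}\mathbf V'\le T'n^{o(1)},$$
so $|\mathbf V'\mathbf e|^2=O(T'n^\delta)$ a.s. by Markov's inequality and (5).

Finally, $|g|\le CL_n$ at the retained curves, so $|\mathbf V'\mathbf W|^2\le n^{1+o(1)}$ a.s. The third term is then negligible by (iii), because $\min(\rho,1/2)>s/(2s+1)$. ∎

### A.3 Proof of Theorem 4.2

We may let the estimator observe $X$, since $W$ is obtained from it by adding independent noise. We construct two priors, with slopes $\pm ab$, that give $\mathcal P$ probability tending to one and whose mixture laws have total variation distance tending to zero. Testing by the sign of an estimator then shows that its error is at least $ab$ with worst-case probability at least $1/2-o(1)$.

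We use the following fact. If $S_+,S_-\succeq c\mathbf I$, the sum of the two Kullback–Leibler divergences between $N(0,S_+)$ and $N(0,S_-)$ is
$$\tfrac12\operatorname{tr}\{S_+^{-1}(S_--S_+)S_-^{-1}(S_--S_+)\}\le\frac{|S_+-S_-|^2}{2c^2}.\tag{12}$$

**Random analytic functionals.** Fix a large integer $\kappa$. Let the integer $D$ grow like a power of $n$, and put $N=D^\kappa$.

For (ii), let $\mu$ be the given Gaussian law. For (i), put $\lambda_1=\dots=\lambda_{\kappa D}=(\kappa D)^{-2s-1}$ and let $\mu$ be the law of $\sum_{j\le\kappa D}\pm\sqrt{\lambda_j}\,v_j$ with independent fair signs. These curves have norm $(\kappa D)^{-s}$, so they satisfy the constraint in (i).

Write $\lambda=\lambda_{\kappa D}$ and $z_j=\langle\chi,v_j\rangle/\sqrt{\lambda_j}$. Split $z=(z_j)_{j\le\kappa D}$ into $z^1,\dots,z^\kappa\in\mathbb R^D$, and define
$$\phi(\chi)=N^{-1/2}e^{\lambda(\kappa D-|z|^2)}\,z^1\otimes\dots\otimes z^\kappa\in\mathbb R^N,\qquad F_\theta=\langle\theta,\phi\rangle.$$
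Let $\|\theta\|_*$ be the norm of $\theta\in\mathbb R^N$ as a $\kappa$-linear form. The map $\chi\mapsto y=\sqrt\lambda z$ is a linear contraction, and
$$F_\theta=e^{\lambda\kappa D}(\lambda D)^{-\kappa/2}\,\theta[y^1,\dots,y^\kappa]\,e^{-\sum y_j^2}.$$
This entire function of $y$ is bounded by $C\|\theta\|_*D^{s\kappa}$ on $\{|\operatorname{Im}y|\le1\}$. By Banach's theorem, the norm of a symmetric multilinear form on a Hilbert space is its supremum on the diagonal. Cauchy's estimate therefore gives
$$\sup_\chi\|F_\theta^{(j)}(\chi)\|\le C\|\theta\|_*D^{s\kappa}j!\qquad(j\ge0).$$

If $\theta$ is centred Gaussian with covariance $\preceq\mathbf I$, then $\|\theta\|_*\le C\sqrt D$ with probability at least $1-e^{-D}$. Indeed, $\|\theta\|_*$ is at most twice the maximum over a product of $1/(2\kappa)$-nets of the unit sphere, and this product has at most $(1+4\kappa)^{\kappa D}$ points. Put $a_0=D^{-s\kappa-1}$. For each fixed $C'$,
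$$C'a_0F_\theta\in\mathcal A_0\quad\text{with probability tending to one.}\tag{13}$$

**The two hypotheses.** Given functionals $F_l=F_{\theta_l}$ and fixed constants $c_l$, $l=1,\dots,J$, take
$$\beta_0=\pm ab,\qquad g=a\sum_lF_l,\qquad m=\mp b\sum_l(c_l+a^2)F_l.$$
Then
$$X=a\sum_lF_l(\mathcal X)+\eta,\qquad Y=\pm b\Big\{a\eta-\sum_lc_lF_l(\mathcal X)\Big\}+\varepsilon.\tag{14}$$
In case (a), let $a=b=a_0$. In case (b), use $a_0$ as the amplitude of the analytic functional and $1/\log n$ as that of the other, and clip the latter functional to $[-1,1]$. In all cases, for large $n$,
$$N^{-\rho-2/\kappa}\le ab\le N^{-\rho-1/\kappa}.\tag{15}$$

Under the priors below, the $\theta_l$ are, given the curves, independent centred Gaussian vectors with covariances $\preceq\mathbf I$. Hence (13) applies. We shall also have $\max_i|\phi(\mathcal X_i)|^2\le2$ with probability tending to one, so $\max_{i,l}|F_l(\mathcal X_i)|=O_P(\sqrt{\log n})$. Clipping thus changes the sample with probability $o(1)$ and can be ignored.

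Let $\Phi$ have rows $\phi(\mathcal X_i)^\top$, and put $\mathbf K=\Phi\Phi^\top$. The curves will have the same law under both signs. Given the curves, the data (14) are centred Gaussian with covariance $\succeq c\mathbf I$, owing to $\eta$ and $\varepsilon$. The sign affects only the cross-covariance of $(X_i)$ and $(Y_i)$, which we write as $\pm ab\,\mathbf H$. By (12) and Pinsker's inequality, it suffices to prove
$$ab\,|\mathbf H|\to0\quad\text{in probability.}\tag{16}$$

*Proof of (i).* Fix a small $\vartheta>0$ and an integer $J>2/\vartheta$, and take $N\asymp n^{1+\vartheta}$. For $\Theta=(\theta_1,\dots,\theta_J)$, define
$$\psi_\Theta=\exp\Big(-\frac12\sum_{l=1}^JlF_l^2\Big),\qquad Z_\Theta=\int\psi_\Theta\,d\mu,\qquad d\mu_\Theta=Z_\Theta^{-1}\psi_\Theta\,d\mu.$$
The curves are drawn from $\mu_\Theta$. The prior on $\Theta$ has density proportional to $Z_\Theta^n$ with respect to the standard Gaussian law.

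The factors $Z_\Theta^n$ cancel in the joint law of $\Theta$ and the curves. Given the curves, the $\theta_l$ are therefore independent with laws $N(0,(\mathbf I+l\Phi^\top\Phi)^{-1})$. The vector $\Phi\theta_l$ has covariance $\mathbf K(\mathbf I+l\mathbf K)^{-1}$.

Choose the $c_l$ from the partial fraction identity
$$1-\frac{(1-x)^J}{\prod_{l=1}^J(1+lx)}=\sum_{l=1}^J\frac{c_lx}{1+lx}.$$
They exist because the left side, divided by $x$, is a proper rational function with simple poles at the points $-1/l$. With this choice,
$$\mathbf H=\mathbf I-\sum_lc_l\mathbf K(\mathbf I+l\mathbf K)^{-1}=(\mathbf I-\mathbf K)^J\prod_l(\mathbf I+l\mathbf K)^{-1},$$
and hence
$$|\mathbf H|^2\le n\|\mathbf K-\mathbf I\|^{2J}.\tag{17}$$

It remains to bound $\|\mathbf K-\mathbf I\|$. Under $\mu$ we have $|\phi|=1$ and $\int\phi\phi^\top d\mu=\mathbf I/N$. By Jensen's inequality,
$$Z_\Theta\ge\exp\Big(-\sum_ll|\theta_l|^2/(2N)\Big).$$
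The conditional covariances are $\preceq\mathbf I$, so $\max_l|\theta_l|^2\le2N$ with prior probability tending to one. Fix such a $\Theta$. The curves are then i.i.d. with law $\mu_\Theta\le C\mu$, and the expectations below refer to this law.

Under $\mu\otimes\mu$, the entry $K_{12}$ is a product of $\kappa$ independent averages of $D$ signs. Khintchine's inequality gives $\mathbb EK_{12}^{2r}\le C^2(2r/D)^{\kappa r}$. Taking $r=\lceil\log n\rceil$ yields
$$\mathbb E\max_{i\ne j}K_{ij}^2\le C(\log n)^\kappa/N.$$

The matrix $\mathbf K-\mathbf I$ has zero diagonal. It is thus four times the average, over all $S\subset\{1,\dots,n\}$, of its restriction to $S\times S^c$. Writing $\Phi_S$ for the rows of $\Phi$ in $S$, we get
$$w:=\mathbb E\|\mathbf K-\mathbf I\|^2\le16\max_S\mathbb E\Big\|\sum_{i\in S}y_iy_i^\top\Big\|,\qquad y_i=\Phi_{S^c}\phi(\mathcal X_i).$$
Given $\Phi_{S^c}$, the $y_i$ are independent, and their second moment matrices are $\preceq(C/N)\Phi_{S^c}\Phi_{S^c}^\top$. Also $|y_i|^2\le n\max_{j\ne j'}K_{jj'}^2$. Lemma A.2 gives
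$$w\le C\frac nN(1+\sqrt w)+C\frac nN(\log n)^{\kappa+1}.$$
Hence $w\le Cn^{-\vartheta}(\log n)^{\kappa+1}$, and $\|\mathbf K-\mathbf I\|\le n^{-\vartheta/4}$ with probability tending to one.

On that event, (17) gives $|\mathbf H|^2\le n^{1-J\vartheta/2}\to0$, which proves (16). By (15), $ab\ge n^{-\rho-\delta}$ for large $n$ once $\vartheta$ is small and $\kappa$ is large. ∎

*Proof of (ii).* Take $J=1$, $c_1=1$, $\theta_1$ standard Gaussian and $N\asymp n^{2/(2\rho+1)}$. The curves have law $\mu$. Let the conditional variance of $\eta$ be $|\phi(\mathcal X)|^2$, clipped to $[1/2,2]$.

By chi-squared concentration and $\lambda D\to0$, with probability tending to one this clipping is inactive at all $n$ curves. Then $\mathbf H=\operatorname{diag}(\mathbf K)-\mathbf K$. Since $\mathbb EK_{12}^2\le e^{4\lambda\kappa D}/N$, (15) gives
$$(ab)^2\,\mathbb E\sum_{i\ne j}K_{ij}^2\le Cn^2N^{-2\rho-1-2/\kappa}\to0.$$
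This proves (16). For large $\kappa$, (15) also gives $ab\ge n^{-2\rho/(2\rho+1)-\delta}$. ∎

### A.4 Proof of Theorem 4.3

Take $T=n^{1/(2s+2)}$ and $r=D_0$, and form the $\Delta_\ell$ from the known projections $\Pi_D$. Note that $C^r=n^{o(1)}$, that $r^{-sr}$ is smaller than every power of $n$, and that $|\nu|<r$ on $\Lambda_T$ for large $n$. Write $\chi_j=\langle\chi,v_j\rangle$.

**Construction.** Summing over dyadic ranges shows that $\sum_{j\le r}\chi_j^2/\lambda_j\le Cr$ on $S_R$. Also
$$\prod_{j\le r}\lambda_j/\lambda_r\le C^r(r^r/r!)^{2s+1}\le C^r.$$
By volume comparison with this ellipsoid, a maximal $r^{-s}$-separated subset $\mathcal C$ of $\Pi_rS_R$ has at most $C^r$ points.

Let $Z,Z'$ be independent centred Gaussian elements with eigenvectors $v_j$. Their eigenvalues are $\tilde\lambda_j=\lambda_r/2$ for $j\le r$ and $\tilde\lambda_j=\lambda_j$ for $j>r$. For $c\in\mathcal C$, the density of $c+Z$ with respect to the law of $\mathcal X$ is
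$$w_c(\chi)=\prod_{j\le r}\Big(\frac{2\lambda_j}{\lambda_r}\Big)^{1/2}\exp\Big\{\frac{\chi_j^2}{2\lambda_j}-\frac{(\chi_j-c_j)^2}{\lambda_r}\Big\}\le C^r,$$
because $\chi_j^2/2\le(\chi_j-c_j)^2+c_j^2$.

In multi-index notation, the orthonormal Hermite polynomials for $Z$ are
$$H_\gamma(h)=(\gamma!\,\tilde\lambda^\gamma)^{-1/2}\,\mathbb E(h+\mathrm iZ')^\gamma.$$
Keep those $\gamma$ for which the monomial $h^\gamma$ has type in $\Lambda_T$. For $\chi\in S_R$, let $c\in\mathcal C$ be nearest to $\Pi_r\chi$, put $h=\chi-c$, and define
$$\widehat m(\chi)=\sum_\gamma\widehat\theta_{c\gamma}H_\gamma(h),\qquad\widehat\theta_{c\gamma}=\frac1n\sum_iw_c(\mathcal X_i)H_\gamma(\mathcal X_i-c)(Y_i-W_i^\top\widehat\beta).$$
The definition of $S_R$ and the moments of chi-squared variables give
$$\|\Delta_\ell h\|\le CD_\ell^{-s},\qquad(\mathbb E\|\Delta_\ell Z\|^{2r})^{1/(2r)}\le CD_\ell^{-s}.\tag{18}$$

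**Stochastic error.** Let $\theta_{c\gamma}=\mathbb E\,m(c+Z)H_\gamma(Z)$. With $\beta_0$ in place of $\widehat\beta$, the coefficient $\widehat\theta_{c\gamma}$ has mean $\theta_{c\gamma}$ and variance at most $C^r/n$. The analogous averages with response $W_i$ obey the same variance bound. By Bessel's inequality, their squared means have a bounded sum over $\gamma$. Markov's inequality, (5), (7) and Theorem 4.1(ii) give
$$\max_c\sum_\gamma(\widehat\theta_{c\gamma}-\theta_{c\gamma})^2=O(Tn^{-1+\delta})\quad\text{a.s.}$$
By Jensen's inequality and (18),
$$\sum_{\gamma\text{ of type }\nu}H_\gamma(h)^2\le\prod_\ell\mathbb E\big\{CD_\ell^{2s+1}(\|\Delta_\ell h\|^2+\|\Delta_\ell Z'\|^2)\big\}^{\nu_\ell}\le C^rN_\nu.$$
By (7) and the Cauchy–Schwarz inequality, the stochastic error is $O(Tn^{-1/2+\delta})$ a.s., uniformly on $S_R$.

**Bias.** Gaussian integration by parts gives $\theta_{c\gamma}=(\tilde\lambda^\gamma/\gamma!)^{1/2}\,\mathbb E\,\partial^\gamma m(c+Z)$. Extending multilinear forms to complex arguments, we obtain
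$$\sum_{\gamma\text{ of type }\nu}\theta_{c\gamma}H_\gamma(h)=\frac1{\nu!}\,\mathbb E\,m^{(|\nu|)}(c+Z)\big[(\Delta_\ell(h+\mathrm iZ'))^{\nu_\ell},\ \ell\ge0\big].$$
Fix $0<t<u<s$. For $|\nu|<r$ and large $n$, (18) bounds this expression by the $b_\nu$ of Lemma A.4, with $L$ in place of $L_n$. By (8), the sum over $\Lambda_T$ is within $2LT^{-t}$ of the sum over all $|\nu|<r$. The latter equals
$$\mathcal L(m):=\sum_{j<r}\frac1{j!}\,\mathbb E\,m^{(j)}(c+Z)[(h+\mathrm iZ')^j].$$

Let $Q$ be the Taylor polynomial of $m$ at $c$ of degree $r-1$. Then
$$\mathcal L(Q)=\mathbb E\,Q(\chi+Z+\mathrm iZ')=Q(\chi),$$
since the law of $Z+\mathrm iZ'$ is invariant under multiplication by complex numbers of modulus one. Moreover,
$$\|(m-Q)^{(j)}(c+z)\|\le L^{r+1}r!\,\|z\|^{r-j}/(r-j)!.$$
By the binomial theorem and (18),
$$|\mathcal L(m)-m(\chi)|\le L^{r+1}\,\mathbb E(\|Z\|+\|Z'\|+\|h\|)^r\le(Cr^{-s})^r.$$
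The bias is thus $O(T^{-t})$ for every $t<s$, which proves the upper bound.

**Lower bound.** Take $\beta_0=0$ and $g=0$. Consider $m_\theta=\sin\langle\theta,\cdot\rangle\in\mathcal A_0$, where $\theta=D^{-1/2}\sum_{D<j\le2D}\pm v_j$. The Varshamov–Gilbert bound provides $2^{D/8}$ such vectors at mutual distances at least $2^{-1/2}$.

For two of them, the point $R(2D)^{-s}(\theta-\theta')/\|\theta-\theta'\|$ lies in $S_R$. Hence $\sup_{S_R}|m_\theta-m_{\theta'}|\ge D^{-s}/C$. The Kullback–Leibler divergence between the two samples is at most $2n\lambda_D$. This is an arbitrarily small multiple of $D$ when $D$ is a large multiple of $n^{1/(2s+2)}$. Fano's inequality (Tsybakov 2009, Chapter 2) completes the proof. ∎
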